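# Tight Competitive Ratios for Control with Delayed Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear quadratic control when feedback arrives $d$ steps late and $k$ predictions of the adversarial disturbances have prescribed relative errors. Yu et al. bounded the competitive ratio of a myopic policy in this model and asked whether the dependence on the errors is tight. We define a number $\gamma$, computable by semidefinite programming, and give a $(1+\gamma)$-competitive linear policy. For each fixed system, the optimal ratio is $1+\Theta(\gamma)$, uniformly in the delay and the errors. It tends to exactly $1+\gamma$ for many copies of the system. Uniformly over all systems, no policy reduces $\gamma$ by more than a factor $O(\log k)$, and nonlinear policies sometimes gain that factor.

## I. INTRODUCTION

A controller for $x_{t+1}=Ax_t+Bu_t+w_t$ often acts on an old state measurement and an inaccurate forecast of the disturbances. Yu, Shi, Chung, Yue and Wierman [1] model this by a delay $d$ and relative errors $\epsilon_0,\epsilon_1,\dots$, where $\epsilon_i$ applies $i$ steps after the first unobserved disturbance. Their main theorem bounds the competitive ratio of a myopic model predictive controller (MPC). They give matching examples for exact predictions and for pure delay, and they leave the inexact case open.

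The difficulty is that the error constraint is relative and holds at every step. Whenever a disturbance is small, its prediction reveals it almost exactly. The usual Gaussian lower-bound instances are therefore not allowed. Bounding only the total error energy also discards information that a controller could use.

### A. Contributions

Our main result, Theorem 3, replaces the bound of [1] by $1+\gamma$, where $\gamma$ is a squared Hankel norm under nested energy constraints. The new bound is never larger than the old one. It is the smallest valid bound among those that, like the old one, do not change when the system is replaced by several decoupled copies. The theorem also gives lower bounds for every system, delay and error profile, against all randomized nonlinear policies.

Three further results accompany it.

- Without delay, the dependence on $\epsilon_i$ and $k$ in [1] is tight for every controllable system (Corollary 8.1). This answers the question left open there.
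- With delay, the myopic policy can be suboptimal by an unbounded factor. On a scalar integrator its ratio is $\Omega(\log^2d)$, while the optimum is $\Theta(\log d)$ (Proposition 10).
- The largest factor by which nonlinear policies improve the excess ratio of linear ones is of order $\log k$ (Theorem 9).

### B. Related work

For exact information, Goel and Hassibi [3] construct a controller with optimal competitive ratio, and Sabag, Lale and Hassibi [4] compute that ratio from a Nehari problem. Exact preview and delay can be handled by state augmentation [5], [6]; see also [2] for MPC. Our theorem specializes to a Hankel formula of this kind, and we do not claim that case as new.

For inexact predictions, [7] and [8] bound the regret of MPC, and [9] trades consistency against robustness when the error is unknown. Robust regret synthesis [10] treats uncertainty in the plant, and [11] proves prediction-error lower bounds for finite Markov decision processes. In the model of [1], we know of no earlier lower bound that depends on inexact $\epsilon_i$.

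Several of our tools are borrowed. The cost identity and the variables $\psi_t$ come from [1]. Our upper bound combines the S-procedure, as in [12], with a finite-dimensional form of Arveson's distance formula [13]. The semidefinite program uses a storage function [14], and the sign rounding is Rietz's [15]. Logarithmic gaps are familiar from static quadratic maximization and linear recovery [16], [17]. The main new ingredients are the constraints that define $\gamma$, the adversaries that meet the pointwise error bounds, and the separating example.

## II. MODEL

The state $x_t\in\mathbb R^n$ and the control $u_t\in\mathbb R^m$ obey $x_{t+1}=Ax_t+Bu_t+w_t$, with $|w_t|\le r$ for a fixed $r>0$. The cost is
$$\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Q_fx_T .$$
We assume that $(A,B)$ is stabilizable, $Q,R\succ0$ and $Q_f\succeq0$. The bound of [1] also needs $Q\succ0$ for its denominator to be positive (Appendix A). We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell_2$ norm of a sequence.

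Let $P$ be the stabilizing solution of $P=Q+A^\top(P-PHP)A$, where
$$W=R+B^\top PB,\qquad G=W^{-1/2}B^\top,\qquad H=G^\top G .$$
Set $F=A-HPA$, which is stable, and $S=P^{-1}-FP^{-1}F^\top-H$.

### A. Delayed Imperfect Information

At time $t$ the controller knows $x_0$ and all $w_s$ with $s<t-d$. It also receives predictions that satisfy
$$|w_{t-d+i}-\hat w_{t-d+i|t}|\le\epsilon_i|w_{t-d+i}|,\qquad i\ge0. \tag{1}$$
We call $i$ the *lead*. We take $k\ge1$, $0\le\epsilon_0\le\dots\le\epsilon_{k-1}\le1$, and $\epsilon_i=1$ for $i\ge k$. Predictions at leads $i\ge k$ may thus be zero.

Monotonicity is no restriction. A controller can keep old predictions or replace them by zero. A general profile therefore acts like $\min\{1,\min_{j\ge i}\epsilon_j\}$ after the first $k$ steps, and those steps affect only the additive term below.

### B. Competitive Ratio

Let $\mathsf{Alg}$ be the cost of a policy and $\mathsf{Opt}$ the offline optimal cost. The policy is $\alpha$-competitive if $\mathsf{Alg}\le\alpha\,\mathsf{Opt}+O(1)$ for all admissible disturbances and predictions. The $O(1)$ may depend on $x_0$ and the model parameters, but not on $T$. For a randomized policy we use its expected cost on each fixed input.

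Let $\mathrm{CR}$ be the infimum of the achievable $\alpha$. Our upper bounds are deterministic, so they also hold against adaptive adversaries.

## III. A CERTAINTY-EQUIVALENT POLICY

We first turn control into estimation. For a finitely supported sequence $(w_t)_{t\in\mathbb Z}$, define
$$\psi_t=\sum_{j\ge0}(F^\top)^jPw_{t+j},\qquad \mathcal O(w)=\sum_{t\in\mathbb Z}\psi_t^\top S\psi_t .$$
The form $\mathcal O$ is shift invariant, and $w_t=P^{-1}(\psi_t-F^\top\psi_{t+1})$. Define also
$$L_i=GPA^{d-i}\quad(0\le i\le d),\qquad L_i=G(F^\top)^{i-d}P\quad(i\ge d).$$

Extend the actual disturbances by $w_{-1}=x_0$ and by zero elsewhere. The vector $\bar x_t=x_t-\sum_{j=1}^dA^{j-1}w_{t-j}$ is known at time $t$. Choosing $u_t$ is therefore equivalent to choosing
$$\hat z_t=-W^{1/2}u_t-GPA\bar x_t .$$

**Lemma 1 (Cost characterization, after [1]).** *We have $S\succ0$. If $Q_f=P$, then every policy satisfies*
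$$\mathsf{Opt}=\mathcal O(w)+\sum_{t<0}|G\psi_t|^2,\qquad \mathsf{Alg}-\mathsf{Opt}=\sum_{t=0}^{T-1}|z_t-\hat z_t|^2,$$
*where $z_t=\sum_{i\ge0}L_iw_{t-d+i}$.*

In this notation, the myopic policy of [1] with horizon $k'$ is $\hat z_t=\sum_{i<k'}L_i\hat w_{t-d+i|t}$.

A *pulse* is a finitely supported sequence $\varphi=(\varphi_j)_{j\ge0}$ of $n\times\rho$ matrices, for any $\rho\ge1$, extended by zero to $j<0$. We evaluate $\mathcal O$ on a pulse by summing over its columns, and we set
$$\mathcal H(\varphi)=\sum_{t\ge0}\Big|\sum_{j\ge0}L_{j+t}\varphi_j\Big|^2,\qquad E_i(\varphi)=\sum_{j\le i}|\varphi_j|^2 .$$
Thus $\mathcal H$ is the loss incurred before the pulse is noticed. A pulse is *feasible* if $\|\varphi\|=1$ and $E_i(\varphi)\le\epsilon_i^2$ for all $i$. Define
$$\boxed{\ \gamma=\sup_{\varphi\text{ feasible}}\frac{\mathcal H(\varphi)}{\mathcal O(\varphi)}\ } \tag{2}$$

**Proposition 2.** *Let $I=\{i<k:\epsilon_i>0\}$. There are $\lambda_i\ge0$, $i\in I$, such that*
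$$\mathcal H(\varphi)\le\gamma\,\mathcal O(\varphi)+\sum_{i\in I}\lambda_i\big(E_i(\varphi)-\epsilon_i^2\|\varphi\|^2\big) \tag{3}$$
*for every pulse with $\varphi_j=0$ whenever $\epsilon_j=0$. The pair $(\gamma,\lambda)$ solves a semidefinite program with matrices of order $O(n(k+d))$.*

The policy uses these multipliers to choose an explanation of its data. For $i<k$ and $0\le s<T$, let $e^i_s$ be the error of the prediction of $w_s$ issued at time $\max\{0,s+d-i\}$. Set it to zero if that time is at least $T$. Then $|e^i_s|\le\epsilon_i|w_s|$.

A *scenario* is an arbitrary vector
$$\xi=\big((w_s)_{-1\le s<T},\ (e^i_s)_{i\in I,\,0\le s<T}\big),$$
with the convention $e^i=0$ for $i\notin I$. Its *data at time $t$* are $w_{-1}$, the $w_s$ with $s<t-d$, and the differences $w_s-e^i_s$ with $i<k$ and $s\le t-d+i$. Start from the quadratic form
$$q_0(\xi)=\gamma\,\mathcal O(w)+\sum_{i\in I}\lambda_i\big(\|e^i\|^2-\epsilon_i^2\|w\|^2\big).$$
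Let $\hat\xi_t(\xi)$ be the least-norm minimizer of $q_t$ among scenarios with the same data at time $t$ as $\xi$. The policy and the next form are
$$\hat z_t=z_t(\hat\xi_t),\qquad q_{t+1}(\xi)=q_t(\xi)-\big|z_t(\xi)-z_t(\hat\xi_t(\xi))\big|^2. \tag{4}$$
Appendix C shows that every $q_t$ is positive semidefinite. Hence $\hat\xi_t$ exists and is linear in the data, and all gains can be computed in advance by least squares.

## IV. PERFORMANCE BOUNDS

The following constants depend only on $(A,B,Q,R)$:
$$\nu=\max\{\|P^{-1}S^{-1/2}\|,\|P^{-1}F^\top S^{-1/2}\|\},\qquad \sigma=\|S\|\Big(\sum_{j\ge0}\|PF^j\|\Big)^2,\qquad \kappa=4\nu^2\sigma .$$
Let $J$ be the number of intervals $(2^{-l-1},2^{-l}]$, $l\ge0$, that contain at least one of $\epsilon_0,\dots,\epsilon_{k-1}$.

**Theorem 3 (Main result).** *For every system, delay and error profile:*

1. *If $Q_f=P$, the linear policy (4) satisfies $\mathsf{Alg}\le(1+\gamma)\mathsf{Opt}$.*
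2. *For every $Q_f\succeq0$, with the absolute constant $C_0=5300$,*
$$1+\frac{\gamma}{\min\{1+64J,\ C_0\ln(2k),\ C_0\kappa\}}\ \le\ \mathrm{CR}\ \le\ 1+\gamma .$$
3. *Let $\mathrm{CR}_N$ be the optimal ratio for the block-diagonal system made of $N$ copies, with (1) imposed in $\mathbb R^{nN}$. Then $\mathrm{CR}_N\le1+\gamma$ and $\lim_{N\to\infty}\mathrm{CR}_N=1+\gamma$.*

We have not optimized $C_0$. Exact predictions have $J=0$, so $\mathrm{CR}=1+\gamma$. If all $k$ predictions have the same accuracy, $\gamma$ determines $\mathrm{CR}-1$ within a factor $65$.

To compare with [1], put $\bar k=\max\{k,d\}$ and $c_P=\|P\|\|P^{-1}\|(1+\|F\|)$. Both cases of their main theorem give the ratio $1+\Gamma$, where
$$\Gamma=\frac{\|H\|}{\lambda_{\min}(S)}\Big(c_P\sum_{i<d}\epsilon_i\|A^{d-i}\|+c_P\sum_{d\le i<\bar k}\epsilon_i\|F^{i-d}\|+\|F^{\bar k-d}\|\Big)^2 .$$

**Proposition 4.** *We have $\gamma\le\Gamma$.*

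### A. Proof Sketch for Theorem 3

Part 1 follows from $q_T\ge0$. For the lower bounds, the adversary hides random pulses under a known sequence, which we call a *carrier*. The carrier keeps $|w_s|$ large, so that (1) permits the necessary errors. Carriers of any shape are almost as cheap as the cheapest sequence of the same energy.

**Lemma 5.** *Every finitely supported $w$ satisfies $\|w\|^2/(4\nu^2)\le\mathcal O(w)\le\sigma\|w\|^2$. For every finitely supported scalar sequence $b\ge0$, there is a sequence $c$, supported within one step of the support of $b$, with*
$$b_s\le|c_s|\le2\max_tb_t,\qquad \mathcal O(c)=\|b\|^2/\nu^2 .$$

In particular, every feasible pulse satisfies
$$1/\nu^2\le4\,\mathcal O(\varphi),\qquad \sigma\le\kappa\,\mathcal O(\varphi). \tag{5}$$

The adversary issues conditional means as predictions. An *episode* is a bounded random sequence $w$, supported in a fixed finite set, with the following two properties. It is adapted to a filtration $(\mathcal F_\tau)_{\tau\in\mathbb Z}$ that is trivial for $\tau<0$, and almost surely
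$$\big|w_s-\mathbb E[w_s\mid\mathcal F_{s-i-1}]\big|\le\epsilon_i|w_s|\qquad(s\in\mathbb Z,\ 0\le i<k). \tag{6}$$
Its *increments* are the one-column pulses
$$\Phi^\tau_j=\mathbb E[w_{\tau+j}\mid\mathcal F_\tau]-\mathbb E[w_{\tau+j}\mid\mathcal F_{\tau-1}].$$
By orthogonality, $\mathbb E\,\mathcal O(w)=\mathcal O(\mathbb Ew)+\sum_\tau\mathbb E\,\mathcal O(\Phi^\tau)$.

**Lemma 6.** *If $Q_f=P$, every episode satisfies $\sum_\tau\mathbb E\,\mathcal H(\Phi^\tau)\le(\mathrm{CR}-1)\,\mathbb E\,\mathcal O(w)$.*

We turn a feasible pulse into an episode in four ways. A single random sign gives the factor $1+64J$. Overlapping pulses, stopped before they violate (6), give $\ln(2k)$. Rounding Gaussian pulses at each accuracy level gives $\kappa$. Placing overlapping pulses in different copies of the system loses nothing. The last step removes the terminal cost.

**Lemma 7.** *The value of $\mathrm{CR}$ does not depend on $Q_f\succeq0$.*

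### B. Explicit Rates for Inexact Predictions

Let $\Delta=\sum_{i\ge0}\epsilon_i\|L_i\|$.

**Theorem 8.** *There is a constant $C$, depending only on $(A,B,Q,R)$ and $d$, such that*
$$\Delta^2/C\le\mathrm{CR}-1\le4\nu^2\Delta^2 .$$
*If $A$ has no eigenvalue of modulus one, $C$ can be chosen independently of $d$.*

**Corollary 8.1.** *If $d=0$ and $(A,B)$ is controllable, then*
$$\mathrm{CR}=1+\Theta\bigg(\Big(\sum_{i<k}\epsilon_i\|F^i\|+\|F^k\|\Big)^2\bigg),$$
*with constants that depend only on $(A,B,Q,R)$.*

This is the expression whose tightness was left open in [1].

### C. Linear and Nonlinear Policies

A policy is *linear* if each $u_t$ is a linear function of $x_0$, the observed disturbances and the predictions received so far. With exact predictions and $Q_f=P$, such policies are optimal. With inexact predictions they need not be.

**Theorem 9.** *Let $Q_f=P$.*

1. *Every linear policy has competitive ratio at least $1+\gamma/13$.*
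2. *There is a sequence of instances with $d=1$ and $k\to\infty$ for which $\gamma\ge1/10$ and $\mathrm{CR}\le1+C/\ln k$, where $C$ is an absolute constant.*

So the factor $\ln(2k)$ in Theorem 3 has the optimal order. On these instances the optimal ratio tends to $1$, while every linear policy has ratio at least $1+1/130$.

## V. AN EXAMPLE

The eigenvalue condition in Theorem 8 cannot be dropped, even for an integrator.

**Proposition 10.** *Let $A=B=Q=R=1$, $Q_f=P$, $k=d\ge2$, and $\epsilon_{d-j}=1/j$ for $1\le j\le d$. Then $\mathrm{CR}=\Theta(\log d)$, and the policy (4) attains this order. The myopic policy has ratio $\Omega(\log^2d)$ for every choice of its horizon.*

The myopic policy adds up a persistent bias over all $d$ unobserved steps, although the delayed measurements reveal that bias.

## VI. CONCLUDING REMARKS

The number $\gamma$ gives the order of the optimal excess ratio for each system, and its exact value in the limit of many copies. We have not found the exact value of $\mathrm{CR}$ for a single system with inexact predictions. By Theorem 9, finding it will require an analysis of nonlinear policies. It would also be useful to have a low-order, time-invariant realization of (4).

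## APPENDIX

Except in the proof of Lemma 7, we take $Q_f=P$.

### A. Proof of Lemma 1

Put $Y=P^{-1}-H$. This matrix is positive definite, because $PYP=(P^{-1}+BR^{-1}B^\top)^{-1}$. With $C=Y^{1/2}PAP^{-1/2}$, the Riccati equation and $F=YPA$ give
$$C^\top C=\mathrm{Id}-P^{-1/2}QP^{-1/2},\qquad S=Y^{1/2}(\mathrm{Id}-CC^\top)Y^{1/2}.$$
Thus, whenever $P$ is invertible, $S\succ0$ if and only if $Q\succ0$.

Let $U_t=|P^{-1/2}(Px_t+F^\top\psi_t)|^2$. We have $Px_{t+1}+F^\top\psi_{t+1}=P(Ax_t+Bu_t)+\psi_t$. Completing the square in $u_t$ therefore gives
$$x_t^\top Qx_t+u_t^\top Ru_t+U_{t+1}-U_t=|W^{1/2}u_t+G(PAx_t+\psi_t)|^2+\psi_t^\top S\psi_t .$$
The vector inside the square is $z_t-\hat z_t$, and an offline policy can make it zero.

At the endpoints, $U_T=x_T^\top Px_T$ and $U_0=\psi_{-1}^\top P^{-1}\psi_{-1}$. Since $\psi_{t-1}=F^\top\psi_t$ for $t<0$, telescoping gives $U_0=\sum_{t<0}\psi_t^\top(S+H)\psi_t$. Summing the identity over $0\le t<T$ proves both formulas. ∎

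### B. Proofs of Propositions 4 and 2

*Proposition 4.* For a feasible pulse and $t\ge0$,
$$\sum_jL_{j+t}\varphi_j=\sum_{i\ge0}L_i\varphi_{i-t}=\sum_{i<\bar k}L_i\varphi_{i-t}+G(F^\top)^{\bar k-d}\psi_{\bar k-t}.$$
The sequence $(\varphi_{i-t})_{t\ge0}$ has norm at most $\epsilon_i\|\varphi\|$. Minkowski's inequality, applied to the two expressions, gives
$$\mathcal H(\varphi)^{1/2}\le\Delta,\qquad \mathcal H(\varphi)^{1/2}\le\|\varphi\|\sum_{i<\bar k}\epsilon_i\|L_i\|+\|G\|\|F^{\bar k-d}\|\|\psi\|. \tag{7}$$
Now use $\|\varphi\|\le\|P^{-1}\|(1+\|F\|)\|\psi\|$, $\|G\|^2=\|H\|$ and $\mathcal O(\varphi)\ge\lambda_{\min}(S)\|\psi\|^2$. This gives $\gamma\le\Gamma$. In particular, $\gamma$ is finite. ∎

*Proposition 2.* Let $\varphi$ range over the pulses that vanish wherever $\epsilon_j=0$. The vectors
$$\Big(\mathcal H(\varphi)-\gamma\mathcal O(\varphi),\ \big(\epsilon_i^2\|\varphi\|^2-E_i(\varphi)\big)_{i\in I}\Big)$$
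form a convex cone, since pulses can be scaled and their columns concatenated. By (2), this cone misses the open positive orthant. Hence some nonzero $(\lambda_*,\lambda)\ge0$ has nonpositive inner product with every vector of the cone. Testing a nonzero pulse supported at $j=k$ shows that $\lambda_*>0$. Dividing by $\lambda_*$ gives (3).

Conversely, if (3) holds with $\gamma'$ in place of $\gamma$, then $\gamma'\ge\gamma$. So $\gamma$ is the least value for which multipliers exist.

It remains to express (3) in finitely many variables. It suffices to consider one column, and we parametrize $\varphi$ by the finitely supported sequence $(\psi_j)_{j\ge0}$. We have
$$\sum_jL_{j+t}\varphi_j=\sum_{j<\bar k}L_{j+t}\varphi_j+G(F^\top)^{\bar k+t-d}\psi_{\bar k},$$
so $\mathcal H$ is a quadratic form in $\psi_0,\dots,\psi_{\bar k}$. Put
$$f(y,y')=\gamma'y^\top Sy-\Big(\sum_{i\in I}\lambda_i\epsilon_i^2\Big)|P^{-1}(y-F^\top y')|^2 .$$
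The program minimizes $\gamma'$ over $\lambda\ge0$ and symmetric $X$, subject to
$$y^\top Xy\le f(y,y')+y'^\top Xy',$$
$$\mathcal H\le\gamma'\sum_{j\ge1}|S^{1/2}(F^\top)^j\psi_0|^2+\sum_{j=0}^{\bar k-1}f(\psi_j,\psi_{j+1})+\psi_{\bar k}^\top X\psi_{\bar k}+\sum_{i\in I}\lambda_iE_i .$$
The first inequality is required for all $y,y'$. The second is required on the subspace where $\varphi_j=0$ whenever $\epsilon_j=0$. Both are linear matrix inequalities, and their infinite sums are given by Lyapunov equations.

Telescoping the first inequality shows that the two together imply (3). Conversely, assume (3). Let $y^\top Xy$ be the infimum of $\sum_{j\ge\bar k}f(\psi_j,\psi_{j+1})$ over finitely supported tails with $\psi_{\bar k}=y$. This infimum is finite, by (3) applied with $\varphi_j=0$ for $j<\bar k$. It is a quadratic form, being a decreasing limit of finite-horizon minima. The first inequality is then Bellman's, and the second follows by taking the infimum in (3). ∎

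### C. Proof of Theorem 3, Part 1

Apply (3) to a shift of $w$ that starts after index $k$. This gives $\gamma\mathcal O(w)\ge\sum_i\lambda_i\epsilon_i^2\|w\|^2$, so $q_0\ge0$.

Let $\mathcal N_t$ be the space of scenarios whose data at time $t$ vanish. These spaces decrease with $t$. For $\xi\in\mathcal N_t$, put $\varphi_j=w_{t-d+j}$. Then:

- $w$ is a shift of $\varphi$, and $\varphi_j=0$ whenever $\epsilon_j=0$;
- $\|e^i\|^2\ge E_i(\varphi)$, because $e^i_s=w_s$ for $s\le t-d+i$;
- $z_\tau(\xi)=\sum_jL_{j+t-\tau}\varphi_j$ for $\tau\le t$.

Therefore (3) gives
$$\sum_{\tau=0}^t|z_\tau(\xi)|^2\le\mathcal H(\varphi)\le q_0(\xi)\qquad(\xi\in\mathcal N_t). \tag{8}$$

Suppose that $q_0,\dots,q_t\ge0$. Write any scenario as $\xi=\hat\xi_t(\xi)+\xi'$ with $\xi'\in\mathcal N_t$. Minimality gives $q_t(\xi)=q_t(\hat\xi_t(\xi))+q_t(\xi')$. Also $\hat\xi_\tau(\xi')=0$ for $\tau\le t$. Hence
$$q_{t+1}(\xi)\ge q_t(\xi')-|z_t(\xi')|^2=q_0(\xi')-\sum_{\tau=0}^t|z_\tau(\xi')|^2\ge0$$
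by (8). By induction, $q_T\ge0$. On the true scenario, Lemma 1 and (1) now give
$$\mathsf{Alg}-\mathsf{Opt}=q_0(\xi)-q_T(\xi)\le q_0(\xi)\le\gamma\,\mathcal O(w)\le\gamma\,\mathsf{Opt}.$$
If a bounded number of the constraints $|e^i_s|\le\epsilon_i|w_s|$ fail by bounded amounts, the same chain holds up to $O(1)$. This justifies the remark on monotonicity in Section II. ∎

### D. Proofs of Lemmas 5, 6 and 7

*Lemma 5.* The upper bound on $\mathcal O$ is Young's inequality. Put $\zeta_t=S^{1/2}\psi_t$, $N_0=P^{-1}S^{-1/2}$ and $N_1=-P^{-1}F^\top S^{-1/2}$. Then $\mathcal O(w)=\|\zeta\|^2$ and $w_t=N_0\zeta_t+N_1\zeta_{t+1}$, so $\|w\|\le2\nu\|\zeta\|$.

Conversely, any finitely supported $\zeta$ defines a sequence $c_t=N_0\zeta_t+N_1\zeta_{t+1}$ with $\mathcal O(c)=\|\zeta\|^2$. If $\nu=\|N_0\|$, take a unit vector $a$ with $|N_0a|=\nu$ and set $\zeta_s=\pm b_sa/\nu$. Choose the signs in decreasing order of $s$ so that $\langle N_0\zeta_s,N_1\zeta_{s+1}\rangle\ge0$. Then $|c_s|\ge b_s$.

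If $\nu=\|N_1\|$, take $|N_1a|=\nu$, set $\zeta_{s+1}=\pm b_sa/\nu$, and choose the signs in increasing order. The remaining properties are immediate. ∎

*Lemma 6.* Scale the episode so that it is bounded by $r$, and delay it so that its support lies in $[0,D)$. Concatenate $M$ independent copies, each multiplied by an independent uniform sign. Use the product of the shifted filtrations, with these extra signs known from the start.

Let $x_0=0$ and $T=MD+d$. Issue $\hat w_{s|t}=\mathbb E[w_s\mid\mathcal F_{t-d-1}]$ at leads below $k$, and zero at the other leads. This input is admissible by (6).

The signs remove the cross terms between copies. By Lemma 1, $\mathbb E\,\mathsf{Opt}$ is $M$ times the episode's $\mathbb E\,\mathcal O(w)$, plus $O(1)$.

Given the policy's random seed, $\hat z_t$ is $\mathcal F_{t-d-1}$-measurable. For $\tau\ge t-d$, the martingale increment of $z_t$ at time $\tau$ is $\sum_jL_{j+\tau-t+d}\Phi^\tau_j$. By orthogonality,
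$$\mathbb E\sum_{t=0}^{T-1}|z_t-\hat z_t|^2\ge\sum_{\tau}\sum_{u=0}^{\tau+d}\mathbb E\Big|\sum_jL_{j+u}\Phi^\tau_j\Big|^2=\sum_\tau\mathbb E\,\mathcal H(\Phi^\tau)-O(1). \tag{9}$$
Here $\tau$ runs over all $M$ copies, and the omitted terms decay geometrically in $\tau$. Divide by $M$ and let $M\to\infty$. ∎

*Lemma 7.* We show the terminal matrix as an argument. Every policy satisfies
$$x_{t+1}=Fx_t+BW^{-1/2}(z_t-\hat z_t)-H\psi_t+w_t,$$
so bounded estimation errors give bounded states. In particular, the offline optimal trajectory $(x^*,u^*)$ for $P$ is bounded, and $\mathsf{Opt}(Q_f)\le\mathsf{Opt}(P)+O(1)$.

Any other trajectory is $(x^*+y,u^*+v)$, where $(y,v)$ is an undisturbed trajectory starting at zero. Let $V$ be the cost of $(y,v)$ with terminal matrix $Q_f$. Expanding around the minimizer shows that the $Q_f$-cost of the full trajectory is at least $\mathsf{Opt}(P)+V-O(1+|y_T|)$. Since $y_T=Ay_{T-1}+Bv_{T-1}$ and $Q,R\succ0$, we have $|y_T|^2=O(V)$. Thus $|\mathsf{Opt}(Q_f)-\mathsf{Opt}(P)|=O(1)$.

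Given a policy for $P$, project its estimates $\hat z_t$ onto the ball of radius $\max\{r,|x_0|\}\sum_i\|L_i\|$. This ball contains $z_t$, so the errors do not increase, and they become bounded. The projected policy therefore achieves the same ratio for $Q_f$.

Conversely, run a policy for $Q_f$ with horizon $T+h$, padding the disturbances with zeros. Some $T'\in[T,T+h)$ has $x_{T'}^\top Qx_{T'}\le\mathsf{Alg}_{T+h}(Q_f)/h$. By the Riccati equation, the cost up to $T'$ with terminal matrix $P$ is nondecreasing in $T'\ge T$. Hence
$$\mathsf{Alg}_T(P)\le\big(1+\|P\|\|Q^{-1}\|/h\big)\,\mathsf{Alg}_{T+h}(Q_f).$$
Padding does not change $\mathsf{Opt}(P)$, and $h$ is an arbitrary constant. ∎

### E. Two Probabilistic Facts

*Sign sums.* Let $Z=\sum_ag_av_a$ be a finite sum with independent uniform signs $g_a$ and vectors $v_a$ in a Hilbert space. Put $v^2=\mathbb E|Z|^2$. Then
$$\mathbb E|Z|^4\le3v^4,\qquad \Pr(|Z|>bv)\le\sqrt2\,e^{-b^2/4}. \tag{10}$$
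The first bound follows by expansion. For the second, normalize $v=1$. Let $\Sigma$ be the covariance of $Z$, and let $\eta$ be an independent standard Gaussian vector in the span of the $v_a$. Since $\operatorname{tr}\Sigma=1$,
$$\mathbb Ee^{|Z|^2/4}=\mathbb Ee^{\langle\eta,Z\rangle/\sqrt2}\le\mathbb Ee^{\eta^\top\Sigma\eta/4}=\det(\mathrm{Id}-\Sigma/2)^{-1/2}\le\sqrt2 .$$
Markov's inequality gives the claim.

*Rounding.* Let $Z$ be a linear image of a standard Gaussian vector $g$. Write $Z=\sum_a\eta_av_a$, where the $v_a$ are nonzero and orthogonal and the $\eta_a$ are standard normal and linear in $g$. Define $\tilde Z=\sum_a\operatorname{sign}(\eta_a)v_a$. This is a centered function of $Z$, and
$$|\tilde Z|^2=\mathbb E|Z|^2,\qquad \mathbb E[\tilde Zg^\top]=\sqrt{2/\pi}\ \mathbb E[Zg^\top]. \tag{11}$$
Thus $\tilde Z-\sqrt{2/\pi}\,Z$ is uncorrelated with $g$. If several such vectors are rounded separately, any positive semidefinite quadratic form in them keeps at least $2/\pi$ of its expectation.

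### F. Proof of Theorem 3, Parts 2 and 3

The upper bound in part 2 follows from part 1 and Lemma 7. For the lower bounds, fix a feasible pulse $\varphi$ with columns $\varphi^1,\dots,\varphi^\rho$ and support in $[0,h)$. Write $\mathcal H=\mathcal H(\varphi)$ and $\mathcal O=\mathcal O(\varphi)$. In each case we bound the ratio in terms of $\mathcal H/\mathcal O$ and then take the supremum over $\varphi$.

Let $I_l=\{j:2^{-l-1}<\epsilon_j\le2^{-l}\}$. Feasibility gives
$$\sum_{j\in I_l}|\varphi_j|^2\le4^{-l}. \tag{12}$$

*The factor $1+64J$.* For each column $a$, take a carrier $c^a$ from Lemma 5 with $b_s=2|\varphi^a_s|/\epsilon_s$ for $s\in I$ and $b_s=0$ otherwise. Let $w=c^a+g_0\varphi^a$, where $g_0$ is a uniform sign revealed in $\mathcal F_0$.

The error in (6) is zero unless $s\in I$ and $s\le i$. In that case it is $|\varphi^a_s|\le\epsilon_s|w_s|\le\epsilon_i|w_s|$. So $w$ is an episode. By (12) and (5),
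$$\sum_a\mathcal O(c^a)\le16J/\nu^2\le64J\,\mathcal O .$$
Summing Lemma 6 over the columns gives $\mathcal H\le(\mathrm{CR}-1)(1+64J)\,\mathcal O$.

*The factor $C_0\ln(2k)$.* Let $g_0,\dots,g_{k-1}$ be independent and uniform on $\{\pm1\}^\rho$, with their natural filtration. Put $b^2=4\ln(34k^3)$. For $0\le\alpha\le\beta<k$ and $\beta\le s<2k$, let
$$Y(\alpha,\beta,s)=\sum_{\tau=\alpha}^\beta\varphi_{s-\tau}g_\tau .$$
Its second moment is at most $\epsilon_{s-\alpha}^2$. Call it *large* if its norm exceeds $b\epsilon_{s-\alpha}$. There are at most $2k^3$ such sums, so by (10) the probability that any is large is at most $1/12$.

Let $\chi_\tau$ be the indicator that no sum with $\beta<\tau$ or with $\alpha=\beta=\tau$ is large. Then $\chi_\tau$ is nonincreasing in $\tau$, is $\mathcal F_\tau$-measurable, and is unchanged by $g_\tau\mapsto-g_\tau$. Hence $\Phi^\tau=\chi_\tau\varphi g_\tau$ is a martingale difference. Take a carrier for the constant $4b$ on $[0,2k)$, and set
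$$w_s=c_s+\sum_{\tau=0}^{k-1}\Phi^\tau_{s-\tau}.$$

Let $0\le\alpha\le s<2k$, and consider $\sum_{\tau\ge\alpha}\Phi^\tau_{s-\tau}$. If it is nonzero, it equals $Y(\alpha,\beta-1,s)+Y(\beta,\beta,s)$, where $\beta$ is the last index at most $\min\{s,k-1\}$ with $\chi_\beta=1$. An empty sum is read as zero. Neither term is large, so the norm is at most $2b\epsilon_{s-\alpha}$.

Taking $\alpha=0$ gives $|w_s|\ge2b$. Taking $\alpha=\max\{0,s-i\}$ then gives (6). For $s\notin[0,2k)$, the error in (6) is zero.

By Cauchy–Schwarz and (10),
$$\mathbb E\,\mathcal H(\Phi^\tau)\ge\mathcal H-\sqrt{1/12}\,\sqrt3\,\mathcal H=\mathcal H/2 .$$
By (5), $\mathbb E\,\mathcal O(w)\le k(1+128b^2)\,\mathcal O$. Lemma 6 gives the factor $2+256b^2\le C_0\ln(2k)$.

*The factor $C_0\kappa$.* Let $g_0,\dots,g_{h-1}$ be independent standard Gaussian vectors in $\mathbb R^\rho$, with their natural filtration, and let $g_\tau=0$ otherwise. Take a carrier for the constant $10$ on $[0,2h)$, and set
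$$Z_{s,l}=\sum_{j\in I_l}\varphi_jg_{s-j},\qquad w_s=c_s+\sum_l\tilde Z_{s,l}.$$
By (11) and (12), $|\tilde Z_{s,l}|\le2^{-l}$. Thus $|w_s-c_s|\le2$ and $|w_s|\ge8$ on $[0,2h)$. Elsewhere $w_s=c_s$.

If $i\in I_{l_0}$, the terms with $l<l_0$ are $\mathcal F_{s-i-1}$-measurable. The error in (6) is then at most $2\sum_{l\ge l_0}2^{-l}\le8\epsilon_i$. If $\epsilon_i=0$, all terms are measurable. So $w$ is an episode.

For $0\le\tau<h$, (11) gives
$$\mathbb E[\Phi^\tau_jg_\tau^\top]=\mathbb E[w_{\tau+j}g_\tau^\top]=\sqrt{2/\pi}\,\varphi_j .$$
Projecting $\Phi^\tau$ onto the linear functions of $g_\tau$ yields $\mathbb E\,\mathcal H(\Phi^\tau)\ge(2/\pi)\mathcal H$. By (5),
$$\mathbb E\,\mathcal O(w)\le200h/\nu^2+8h\sigma\le h(800+8\kappa)\,\mathcal O .$$
Lemma 5 implies $\kappa\ge1$, so Lemma 6 gives the factor $(\pi/2)(800+8\kappa)\le C_0\kappa$.

*Part 3.* A pulse for $N$ copies with $\rho$ columns is a pulse for one copy with $N\rho$ columns. Hence $\gamma$ does not change, and $\mathrm{CR}_N\le1+\gamma$.

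Let $N\ge\rho h$, and label $\rho h$ of the copies by pairs in $\{1,\dots,\rho\}\times\mathbb Z/h\mathbb Z$. For each $a$ and each $-h<\tau<M+h$, add the sequence $(g_\tau\varphi^a_{s-\tau})_s$ to copy $(a,\tau\bmod h)$. Here the $g_\tau$ are independent uniform signs for $0\le\tau<M$, and $g_\tau=1$ otherwise.

Pulses that overlap in time lie in different copies. For $0\le s<M+h$ we therefore have $|w_s|=1$, and the squared error in (6) is at most $E_i(\varphi)\le\epsilon_i^2$. All other $w_s$ are deterministic. Since $\|\mathbb Ew\|^2\le2h$, Lemma 6 gives
$$M\mathcal H\le(\mathrm{CR}_N-1)(M\mathcal O+2h\sigma).$$
Letting $M\to\infty$ shows that $\mathrm{CR}_N\ge1+\mathcal H/\mathcal O$ for all $N\ge\rho h$. ∎

### G. Proofs of Theorem 8 and Corollary 8.1

The upper bound follows from (5), (7) and Theorem 3. For the lower bound, we first find $\theta$ such that
$$\sum_{i\ge j}\|L_i\|\le\theta\max_{i\ge j}\|L_i\|\qquad\text{for all }j. \tag{13}$$
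For $j\ge d$ we have $L_{j+t}=L_jP^{-1}(F^\top)^tP$. So $\theta=d+\theta_F$ works, where $\theta_F=\sum_{t\ge0}\|P^{-1}(F^\top)^tP\|$.

Suppose that $A$ has no eigenvalue of modulus one. Let $\Pi_-$ and $\Pi_+$ be its stable and unstable spectral projections, and let $A_+$ be its restriction to the unstable subspace. For $j\le i\le d$,
$$L_i=L_dA^{d-i}\Pi_-+L_jA_+^{-(i-j)}\Pi_+ .$$
Hence $\theta=\theta_F+\sum_{t\ge0}(\|A^t\Pi_-\|+\|A_+^{-t}\Pi_+\|)$ works for every $d$.

Put $\delta_j=\epsilon_j-\epsilon_{j-1}$ for $0\le j\le k$, with $\epsilon_{-1}=0$. Choose $i(j)\ge j$ and a unit vector $v_j$ such that $|L_{i(j)}v_j|=\max_{i\ge j}\|L_i\|$. By (13),
$$\Delta=\sum_j\delta_j\sum_{i\ge j}\|L_i\|\le\theta\sum_j\delta_j|L_{i(j)}v_j| .$$
In one of the $m$ coordinates, the absolute values of the vectors $\delta_jL_{i(j)}v_j$ sum to at least $\Delta/(m\theta)$. Change the signs of the $v_j$ to make that coordinate nonnegative, and put $\varphi_i=\sum_{j:\,i(j)=i}\delta_jv_j$. Then
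$$\mathcal H(\varphi)\ge\Big|\sum_iL_i\varphi_i\Big|^2\ge\frac{\Delta^2}{m^2\theta^2},\qquad \sum_{j\le i}|\varphi_j|\le\epsilon_i\quad\text{for all }i .$$

Let $\varphi$ be supported in $[0,h)$. Take independent uniform signs $g_\tau$ and a carrier for the constant $2$ on $[0,M+h)$. By the triangle inequality, $w_s=c_s+\sum_{\tau=0}^{M-1}g_\tau\varphi_{s-\tau}$ is an episode. It has $\mathbb E\,\mathcal O(w)\le M\sigma+4(M+h)/\nu^2$, and $1/\nu^2\le4\sigma$. Lemma 6 with $M\to\infty$ gives
$$\mathrm{CR}-1\ge\frac{\Delta^2}{17m^2\theta^2\sigma}.$$

For the corollary, $(F,B)$ is controllable, so $\mathrm{Id}=\sum_{j<n}F^jBC_j$ for some matrices $C_j$. Since $d=0$, we have $F^iB=P^{-1}L_i^\top W^{1/2}$. Thus $\|F^i\|\le C'\sum_{j<n}\|L_{i+j}\|$, where $C'$ depends only on the system. Monotonicity of the errors gives $\sum_{i\le k}\epsilon_i\|F^i\|\le C'n\Delta$. As $\epsilon_k=1$, this proves the lower bound. The upper bound follows from Theorem 3 and Proposition 4. ∎

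### H. Proof of Theorem 9, Part 1

Let a linear policy be $(1+\beta)$-competitive. Set $x_0=0$ and issue zero predictions at leads $i\ge k$. Then $z-\hat z=Uw+Ve$ for linear maps $U$ and $V$, where $e$ collects the errors $e_{s|t}=w_s-\hat w_{s|t}$ at leads below $k$.

Fix a feasible pulse as in Appendix F, and let $T=M+h+d+1$. With independent standard Gaussian vectors $g_1,\dots,g_M$, put
$$w_s=\sum_\tau\varphi_{s-\tau}g_\tau,\qquad e_{s|t}=\sum_{\tau\ge t-d}\varphi_{s-\tau}g_\tau .$$
This input need not be admissible, but (9) does not use admissibility. Hence
$$\mathbb E\|Uw+Ve\|^2\ge M\mathcal H-O(1).$$
We bound the two terms using admissible inputs. Each is rescaled by a constant independent of $M$ so that $|w_s|\le r$.

Replacing the Gaussians by signs does not change $\mathbb E\|Uw\|^2$. The resulting bounded sequence is admissible with $e=0$. So $\mathbb E\|Uw\|^2\le\beta M\mathcal O+O(1)$.

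Next, round each $e_{s|t}$. By (11), $|\tilde e_{s|t}|\le\epsilon_{s-t+d}$. Take a carrier for the constant $1$ on $[1,M+h)$. Both inputs $(c,\pm\tilde e)$ are admissible. The parallelogram law and (5) give $\|V\tilde e\|^2\le4\beta M\mathcal O+O(1)$. By the rounding property, $\mathbb E\|Ve\|^2\le2\pi\beta M\mathcal O+O(1)$.

Apply Minkowski's inequality and let $M\to\infty$. This gives $\mathcal H\le(1+\sqrt{2\pi})^2\beta\,\mathcal O\le13\beta\,\mathcal O$. ∎

### I. Proof of Theorem 9, Part 2

We build a system in which the predictions measure each block of a scalar signal in many directions. Each direction is measured at many times, and the policy uses the measurement with the smallest error bound.

Fix $\ell\ge1$ and a prime $p$ with $5^\ell<p\le2\cdot5^\ell$. Choose unit vectors $a_1,\dots,a_{p-1}\in\mathbb R^\ell$, with repetitions allowed, that form a $1/2$-net of the sphere. Then $|v|\le2\max_b|\langle a_b,v\rangle|$ for all $v$. For $1\le b<p$, let
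$$\Lambda_b=\{x+2p\,(bx^2\bmod p):1\le x<p\}.$$
These are disjoint subsets of $(2p,2p^2)$, each of size $p-1$.

*Step 1: a covering inequality.* We claim that every finitely supported $f:\mathbb Z\to[0,\infty)$ satisfies
$$\sum_t\max_b\min_{j\in\Lambda_b}f(t+j)\le36\sum_tf(t). \tag{14}$$

First, $|(t+\Lambda_b)\cap(t'+\Lambda_{b'})|\le2$ whenever $t\ne t'$. Indeed, a common point gives $t'-t=\alpha_1+2p\alpha_2$, where $\alpha_1=x-x'$ and $\alpha_2=(bx^2\bmod p)-(b'x'^2\bmod p)$. Both have absolute value below $p$, so $t'-t$ determines them. Then $x'$ solves
$$b(x'+\alpha_1)^2-b'x'^2\equiv\alpha_2\pmod p .$$
This equation has degree at most two. It holds identically only if $b=b'$ and $\alpha_1=\alpha_2=0$, which would force $t=t'$.

By integrating over level sets, it suffices to prove (14) for the indicator of a finite set $X$. The left side then counts the $t$ with $t+\Lambda_b\subseteq X$ for some $b$. Partition $\mathbb Z$ into intervals of length $2p^2$. If an interval contains $e$ such points, select $e'=\min\{e,(p-1)/2\}$ of them. By inclusion–exclusion, their translates cover at least
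$$e'(p-1)-e'(e'-1)\ge e'(p-1)/2\ge e/18$$
points of $X$. These points lie in that interval or the next one. Summing over the intervals proves (14).

*Step 2: the instance.* Let $d=1$, $k=2\ell p^2$ and $\delta=k^{-3}2^{-2p^2}$. For $i<k$, let $\epsilon_i=\delta2^{\lceil i/\ell\rceil}\le k^{-3}$. The scalar states are $x^c,x^0,x^1,\dots,x^k$ and $o^j$ for $j\in\bigcup_b\Lambda_b$. They evolve by
$$x^0_{t+1}=w^0_t,\qquad x^c_{t+1}=x^0_t/\delta+u_t+w^c_t,$$
$$x^1_{t+1}=x^0_t/(\delta\sqrt k)+w^1_t,\qquad x^l_{t+1}=x^{l-1}_t+w^l_t\quad(2\le l\le k),$$
$$o^j_{t+1}=\delta2^j\sqrt k\sum_{i=0}^{\ell-1}a_{b,i}\,x_t^{\ell j-1-i}+w^{o,j}_t\qquad(j\in\Lambda_b).$$
Let $R=1$. Let $Q$ be diagonal, with weight $\delta^{-2}$ on $x^0$ and on each $o^j$, and weight $1$ elsewhere.

The matrix $A$ is nilpotent and $AB=0$. Thus $PB=B$, $W=2$ and $FB=0$. Writing $g_s=w^0_s/\delta$, we obtain
$$z_t=(g_{t-1}+w^c_t)/\sqrt2 .$$
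Also $|x|^2\le x^\top Qx$, and $|Ax|^2\le2x^\top Qx$ because $\delta2^j\le k^{-3}$. Apply $w_t=x_{t+1}-Ax_t-Bu_t$ along the offline optimal trajectory, and use $P\succeq Q$. With the norm taken over $0\le t<T$, this gives
$$\|w\|\le4\sqrt{\mathsf{Opt}}. \tag{15}$$

*Step 3: $\gamma\ge1/10$.* Take a pulse with two columns. The nonzero entries of the first are $w^0_0=\delta$ and $w^{o,j}_{\ell j-i}=-\delta2^ja_{b,i}$, for $j\in\Lambda_b$ and $0\le i<\ell$. The second has the single nonzero entry $w^c_k=\sqrt2$.

For $i<k$,
$$E_i\le\delta^2\sum_{j=0}^{\lceil i/\ell\rceil}4^j\le\tfrac43\epsilon_i^2,$$
while the total energy is at least $2$. So the normalized pulse is feasible.

With $x_0=0$ and $u=0$, the first column keeps every $o^j$ at zero and costs $3$. The second costs $2$. Lemma 1 gives $\mathcal O\le5$, and the formula for $z_t$ gives $\mathcal H\ge1/2$.

*Step 4: the policy.* Let $\mathbf g_s=(g_s,\dots,g_{s+\ell-1})$. For $0\le s\le T-k$ and $j\in\Lambda_b$, unrolling the dynamics gives
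$$\langle a_b,\mathbf g_s\rangle=\frac{o^j_{s+\ell j+1}-w^{o,j}_{s+\ell j}}{\delta2^j}-\sqrt k\sum_{i=0}^{\ell-1}a_{b,i}\sum_{l=1}^{\ell j-1-i}w^l_{s+i+l}.$$
At time $s+1$, estimate this quantity by dropping $o^j$ and replacing each disturbance by its current prediction. Since $\epsilon_{\ell j}=\delta2^j$ and $\ell\sqrt k\,k^{-3}\le1/k$, the error is at most $|w_{s+\ell j}|+\eta_s$, where
$$\eta_s=\max_j\frac{|o^j_{s+\ell j+1}|}{\delta}+\frac1k\sum_{i<k}|w_{s+i}| .$$
The states $o^j$ do not depend on the controls, so $\|\eta\|\le\sqrt{\mathsf{Opt}}+\|w\|$.

For each $b$, select the $j\in\Lambda_b$ that minimizes $|\hat w_{s+\ell j|s+1}|$, and call the resulting estimate $y_b$. All relative errors involved are at most $1/3$, so the selected $|w_{s+\ell j}|$ is at most twice the minimum over $\Lambda_b$. Hence
$$|y_b-\langle a_b,\mathbf g_s\rangle|\le2\mu_s+\eta_s,\qquad \mu_s=\max_b\min_{j\in\Lambda_b}|w_{s+\ell j}| .$$
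Applying (14) to $|w_t|^2$ on each residue class modulo $\ell$ gives $\|\mu\|\le6\|w\|$.

Let $\hat{\mathbf g}_s$ minimize $\max_b|y_b-\langle a_b,v\rangle|$ over $v\in\mathbb R^\ell$. The net property gives $|\hat{\mathbf g}_s-\mathbf g_s|\le4(2\mu_s+\eta_s)$. By (15),
$$\sum_s|\hat{\mathbf g}_s-\mathbf g_s|^2\le212^2\,\mathsf{Opt}.$$

For $\ell-1\le s\le T-k$, the number $g_s$ belongs to $\ell$ blocks, all of which are estimated by time $s+1$. Let $\hat g_s$ be the average of these $\ell$ estimates. For the boundedly many other $s$, let $\hat g_s=0$. By convexity,
$$\sum_s|\hat g_s-g_s|^2\le212^2\,\mathsf{Opt}/\ell+O(1).$$

Finally, play $\hat z_t=(\hat g_{t-1}+\hat w^c_{t|t})/\sqrt2$. By Lemma 1, (15) and $\epsilon_1^2\le1/\ell$,
$$\mathsf{Alg}-\mathsf{Opt}\le(212^2+16)\,\mathsf{Opt}/\ell+O(1).$$
Since $k\le8\ell\cdot25^\ell$, we have $\ell=\Omega(\ln k)$. ∎

### J. Proof of Proposition 10

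Here $L_i=L>0$ for $i\le d$ and $L_i=LF^{i-d}$ for $i>d$. The numbers $L$ and $F\in(0,1)$ are absolute constants.

For a feasible pulse and $1\le t\le d$, we have $\sum_{u\ge t}|\varphi_{d-u}|^2\le t^{-2}$. Cauchy–Schwarz on the ranges $[2^lt,2^{l+1}t)$ gives $\sum_{u\ge t}|\varphi_{d-u}|\le4/\sqrt t$. This sum is at most $5$ for $t=0$, and it vanishes for $t>d$. Now
$$\sum_jL_{j+t}\varphi_j=L\sum_{u\ge t}\varphi_{d-u}+\sum_{i>d}L_i\varphi_{i-t},$$
and the last term has $\ell_2$ norm at most $L/(1-F)$. So $\mathcal H(\varphi)=O(\log d)$, and (5) gives $\gamma=O(\log d)$.

Conversely, take $\varphi_{d-u}=u^{-3/2}/2$ for $1\le u\le d$, and choose $\varphi_d\ge0$ so that $\|\varphi\|=1$. This pulse is feasible, because $\sum_{u\ge t}u^{-3}\le3/(2t^2)$. For $1\le t\le d/2$, the displayed sum is $\Omega(t^{-1/2})$. Since $\mathcal O(\varphi)\le\sigma$, we get $\gamma=\Omega(\log d)$. The constant $\kappa$ does not depend on $d$, so Theorem 3 gives $\mathrm{CR}=\Theta(\log d)$.

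For the myopic policy, take $x_0=0$, $w_t=r$ and $\hat w_{t-d+i|t}=(1-\epsilon_i)w_{t-d+i}$. Whatever the horizon $k'$, every lead contributes a nonnegative amount to $z_t-\hat z_t$. For $d\le t<T$, the leads below $d$ contribute at least $Lr\sum_{j=1}^d1/j$. Since $\mathsf{Opt}\le\sigma r^2T+O(1)$, the ratio is at least $1+L^2(\ln d)^2/\sigma$. ∎
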